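# Sharp bounds on the expected number of local minimizers of linear multiplicative problems with random exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the local minimizers of a product of $p$ real powers of positive affine functions over a polytope, when only the exponents are random. Points at which all factors agree are identified, and $\Lambda_i$ denotes the logarithm of the ratio between the largest and smallest values of the $i$th factor. First, the negative exponents are fixed arbitrarily, and the logarithms of the positive ones are independent with unimodal densities of heights $M_i$. The expected numbers of local minimizers and of KKT points are then at most $\prod(1+M_i\Lambda_i)$ and $\prod(1+2M_i\Lambda_i)$, where the products run over the positive exponents. Both bounds are exact suprema when the polytope and the factors with negative exponents are free to vary. Next, all exponents are independent and uniform on $[-1,1]$, and $\Lambda_i\le\Lambda$. The supremum of the expected number of local minimizers then equals $(1+\Lambda/2)^{p-1}$ within a factor $2p$. None of these bounds depends on the number of variables or constraints. Finally, we show that no moment of order greater than one has such a bound, even for two factors.

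**Keywords:** global optimization; linear multiplicative problem; local minimizer; random exponents; smoothed analysis

**Mathematics Subject Classification:** 90C26, 90C60, 60D05

## 1. Introduction

This paper concerns the linear multiplicative problem

$$
(\mathrm{LMP}):\begin{cases}\min & f(y)=\displaystyle\prod_{i=1}^p(c_i^Ty+d_i)^{\alpha_i},\\ \text{s.t.} & y\in\mathcal Y=\{y\in\mathbb R^n\mid Ay\le b\},\end{cases}
$$

where $A\in\mathbb R^{m\times n}$, the set $\mathcal Y$ is a nonempty polytope, the exponents are nonzero real numbers, and every factor is positive on $\mathcal Y$. The vector $z(y)=(c_i^Ty+d_i)_{i=1}^p$ is the *outcome* of $y$. We write

$$
\mathcal Z=z(\mathcal Y),\qquad l_i=\min_{z\in\mathcal Z}z_i,\qquad u_i=\max_{z\in\mathcal Z}z_i,\qquad \Lambda_i=\ln(u_i/l_i).
$$

LMP can have local minimizers that are not global, and it is NP-hard already for two factors [2]. It is therefore treated by parametric methods [3], branch-and-bound algorithms [1,4,5] and approximation schemes [6]. Huang and Gao [1] admit exponents of both signs. In their test Problem 11, which they take from work of Jiao et al. including [5], the exponents are drawn at random from $[-1,1]$. This suggests the following question.

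*If the polytope and the factors are chosen adversarially, and only the exponents are random, how many local minimizers should one expect?*

The function $f$ is constant on the convex set of feasible points with a given outcome, so we count outcomes. Let $N$ be the number of distinct outcomes of local minimizers, and let $K$ be the number of distinct outcomes of Karush–Kuhn–Tucker (KKT) points. Then $1\le N\le K\le\infty$, and LMP has at most $N$ strict local minimizers.

Earlier counts fall into three groups. Varchenko [7] and Orlik and Terao [8] counted the critical points of a product of powers of linear functions on an affine space. Applied face by face, such counts grow with the number of faces of the polytope. In random models, Dedieu and Malajovich [9] bounded the expected number of minima of a Gaussian polynomial, and Röglin and Teng [10] bounded the moments of the number of Pareto optima of perturbed integer programs. The closest work is that of Kelner and Nikolova [11] on low-rank quasi-concave minimization. For a class of polytopes, they perturb the subspace on which the objective depends and bound the expected number of vertices of the projection. This bounds $N$ when all exponents are positive. It requires the linear forms to be random, and the bound grows with $n$. To our knowledge, no bound independent of $m$ and $n$ was known for LMP with random exponents.

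Our results are as follows.

(1) Fix the negative exponents. Let the logarithms of the positive exponents be independent, with unimodal densities of finite heights $M_i$. Then

$$
\mathbb E N\le\prod_{\alpha_i>0}(1+M_i\Lambda_i),\qquad \mathbb E K\le\prod_{\alpha_i>0}(1+2M_i\Lambda_i).
$$

The factors with negative exponents do not enter these bounds. If those factors and the polytope may vary, both bounds are exact suprema (Theorems 2 and 4).

(2) Let all exponents be independent and uniform on $[-1,1]$. Then $\mathbb EN\le\prod_{i=1}^p(1+\Lambda_i/2)$. Over all instances with $p$ factors and $\Lambda_i\le\Lambda$,

$$
\frac1{2p}\Big(1+\frac\Lambda2\Big)^{p-1}\le\sup\mathbb EN\le\frac{p+1}2\Big(1+\frac\Lambda2\Big)^{p-1}
$$

for every $p\ge1$ and $\Lambda>0$ (Theorems 3 and 5). This determines both the degree in $\Lambda$ and the exponential growth rate in $p$.

(3) In the model of (2), every moment of $N$ of order greater than one can be exponential in $m$, even when $p=2$ and $\Lambda_i\le\ln4$ (Theorem 6).

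The upper bounds combine several classical ideas. The factors with positive exponents are linearized by a parameter, as in [3]. The resulting optimality conditions are described by Minty's parametrization [12], and their solutions are counted by the area formula, as in other Kac–Rice type arguments such as [9]. The main step is a Jacobian inequality at local minimizers, in the spirit of the Alexandrov–Bakelman–Pucci estimate [13, Section 9.1].

Section 2 gives an equivalent problem and parametrizes its stationary points. Section 3 proves the upper bounds. Section 4 analyzes three families of problems that establish their sharpness, and Section 5 concludes.

## 2. Equivalent problem and its parametrization

Put $I^+=\{i\mid\alpha_i>0\}$, $I^-=\{i\mid\alpha_i<0\}$ and $F(z)=\sum_{i=1}^p\alpha_i\ln z_i$, so that $\ln f(y)=F(z(y))$. If $I^+$ is empty, then $F$ is strictly convex and $N=K=1$. We therefore assume that $I^+=\{1,\dots,k\}$ with $k\ge1$. Write $z^+=(z_1,\dots,z_k)$ and $\alpha^+=(\alpha_1,\dots,\alpha_k)$. Quotients of vectors are taken coordinatewise.

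Define

$$
G(z)=\sum_{i\in I^-}\alpha_i\ln z_i,\qquad h(x)=\min\{G(z)\mid z\in\mathcal Z,\ z^+=x\},
$$

with $h(x)=+\infty$ if there is no such $z$. The function $h$ is proper, closed and convex, and its domain lies in $\mathcal H=\prod_{i=1}^k[l_i,u_i]$. Since $G$ is strictly convex in the coordinates indexed by $I^-$, the minimum is attained at a unique point $\hat z(x)$. We obtain the problem

$$
(\mathrm{ELMP}):\quad\min_{x\in\mathcal H}\ h(x)+\varphi(x),\qquad \varphi(x)=\sum_{i=1}^k\alpha_i\ln x_i .
$$

A point $x$ is *stationary* for ELMP if $-\alpha^+/x\in\partial h(x)$. Every local minimizer of ELMP in the domain of $h$ is stationary.

**Theorem 1.** *Let $y\in\mathcal Y$, $z=z(y)$ and $x=z^+$.*

*(i) The point $y$ is a KKT point of LMP if and only if $z=\hat z(x)$ and $x$ is stationary for ELMP.*

*(ii) If $y$ is a local minimizer of LMP, then $x$ is a local minimizer of ELMP.*

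*Proof.* (i) The constraints are linear, so $y$ is a KKT point exactly when $\nabla F(z)^T(\tilde z-z)\ge0$ for all $\tilde z\in\mathcal Z$. Let $\lambda=\alpha^+/x$. The convex function $\tilde z\mapsto G(\tilde z)+\lambda^T\tilde z^+$ has the same gradient at $z$ as $F$. Hence the condition says that $z$ minimizes this function over $\mathcal Z$. Equivalently, $z=\hat z(x)$ and $x$ minimizes $\tilde x\mapsto h(\tilde x)+\lambda^T\tilde x$. The latter means that $-\lambda\in\partial h(x)$.

(ii) By (i), $z=\hat z(x)$. Suppose that $x^j\to x$ and $h(x^j)+\varphi(x^j)<h(x)+\varphi(x)$. Every accumulation point $\tilde z$ of $\hat z(x^j)$ satisfies $\tilde z\in\mathcal Z$, $\tilde z^+=x$ and $G(\tilde z)\le h(x)$. By uniqueness $\tilde z=z$, and so $\hat z(x^j)\to z$.

Hoffman's bound [14] states that the distance to a nonempty polyhedron is at most the constraint violation times a constant depending only on the constraint matrix. It gives points $y^j\in\mathcal Y$ with $z(y^j)=\hat z(x^j)$ and $y^j\to y$. Since $f(y^j)<f(y)$, this is a contradiction. □

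In the rest of this section, $h$ may be any proper closed convex function with domain in $\mathcal H$. For $w\in\mathbb R^k$, let

$$
e(w)=\min_x\Big\{h(x)+\tfrac12\|x-w\|^2\Big\}.
$$

Let $x(w)$ be the minimizer, and put $\lambda(w)=x(w)-w$. We use the following standard facts; see [12] and [15, Section 31].

- The map $w\mapsto(x(w),\lambda(w))$ is a Lipschitz bijection from $\mathbb R^k$ onto $\{(x,\lambda)\mid-\lambda\in\partial h(x)\}$, with inverse $w=x-\lambda$.
- We have $\nabla e(w)=-\lambda(w)$, and both $x(\cdot)$ and $-\lambda(\cdot)$ are gradients of convex functions.

By Rademacher's theorem, the Jacobian matrix $P=\nabla x(w)$ exists for almost every $w$. Where it exists, it is symmetric, $0\preceq P\preceq I$, and $\nabla\lambda(w)=P-I$.

On the open set $W=\{w\mid\lambda(w)>0\}$, define

$$
\Psi(w)=\big(x_1(w)\lambda_1(w),\dots,x_k(w)\lambda_k(w)\big).
$$

The map $w\mapsto x(w)$ is a bijection from $\Psi^{-1}(\alpha^+)$ onto the set of stationary points for the exponents $\alpha^+$. Moreover,

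$$
\nabla\Psi=\operatorname{diag}(\lambda)P+\operatorname{diag}(x)(P-I).\tag{2.1}
$$

For $S\subseteq\{1,\dots,k\}$, let $\pi_S(w)$ be the vector whose $i$th coordinate is $x_i(w)$ for $i\in S$ and $\lambda_i(w)$ for $i\notin S$.

We use the area formula [16, Section 3.3] in the following form. If $\Phi$ is a locally Lipschitz map from an open subset of $\mathbb R^k$ to $\mathbb R^k$, $E$ is a measurable subset of its domain, and $\psi\ge0$ is a Borel function, then

$$
\int_E\psi(\Phi(w))\,|\det\nabla\Phi(w)|\,dw=\int_{\mathbb R^k}\psi(a)\,\#\big(E\cap\Phi^{-1}(a)\big)\,da.\tag{2.2}
$$

**Lemma 1.** *For every $S$ and every Borel function $\psi\ge0$,*

$$
\int_{\mathbb R^k}\psi(\pi_S(w))\,|\det\nabla\pi_S(w)|\,dw\le\int_{\mathbb R^k}\psi(a)\,da .
$$

*Proof.* By (2.2), it suffices to show that $\pi_S$ is injective on the set where $\nabla\pi_S$ exists and is nonsingular. Suppose that $w\ne\tilde w$ and $\pi_S(w)=\pi_S(\tilde w)$. Let $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ be the corresponding pairs. For each $i$, either $x_i=\tilde x_i$ or $\lambda_i=\tilde\lambda_i$. Hence $(x-\tilde x)^T(\lambda-\tilde\lambda)=0$, and the sum of the two inequalities

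$$
h(\tilde x)\ge h(x)-\lambda^T(\tilde x-x),\qquad h(x)\ge h(\tilde x)-\tilde\lambda^T(x-\tilde x)
$$

is an equality. So both are equalities, and both $x$ and $\tilde x$ minimize each of $h+\lambda^T(\cdot)$ and $h+\tilde\lambda^T(\cdot)$.

It follows that every point of $[x,\tilde x]$ minimizes $h+\mu^T(\cdot)$ for every $\mu\in[\lambda,\tilde\lambda]$. Thus $x(\cdot)$ and $\lambda(\cdot)$ are affine on $[w,\tilde w]$, and $\pi_S$ is constant there. If $\nabla\pi_S(w)$ exists, it annihilates $\tilde w-w$ and is singular. □

The next lemma distinguishes local minimizers from the other stationary points.

**Lemma 2.** *Let $w\in W$ be a point at which $P$ exists. Put $x=x(w)$, $\lambda=\lambda(w)$ and $D=\operatorname{diag}(\lambda/x)$.*

*(i) If $x$ is a local minimizer of ELMP for $\alpha^+=\Psi(w)$, then*

$$
PDP\preceq P(I-P).\tag{2.3}
$$

*(ii) If (2.3) holds, then*

$$
|\det\nabla\Psi(w)|\le|\det\nabla\pi_\emptyset(w)|\prod_{i=1}^kx_i .
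$$

*Proof.* (i) Fix $v\in\mathbb R^k$, and let $\delta=x(w+tv)-x=tPv+o(t)$ as $t\to0$. Then $\lambda(w+tv)=\lambda+\delta-tv$. Using $\nabla e=-\lambda(\cdot)$, we obtain

$$
\begin{aligned}
e(w+tv)-e(w)&=-t\lambda^Tv+\tfrac{t^2}2v^T(I-P)v+o(t^2),\\
\tfrac12\|\lambda(w+tv)\|^2-\tfrac12\|\lambda\|^2&=\lambda^T\delta-t\lambda^Tv+\tfrac{t^2}2v^T(I-P)^2v+o(t^2).
\end{aligned}
$$

Since $h(x(\cdot))=e(\cdot)-\frac12\|\lambda(\cdot)\|^2$, subtraction gives

$$
h(x+\delta)-h(x)=-\lambda^T\delta+\tfrac{t^2}2v^TP(I-P)v+o(t^2).
$$

We have $\nabla\varphi(x)=\lambda$ and $\nabla^2\varphi(x)=-D$, so

$$
\varphi(x+\delta)-\varphi(x)=\lambda^T\delta-\tfrac{t^2}2v^TPDPv+o(t^2).
$$

The sum of the last two expressions is nonnegative for small $t$. This proves (2.3).

(ii) If $Pv=v$, then (2.3) gives $v^TDv\le0$, and hence $v=0$. Thus $I-P$ is invertible, and $R=P(I-P)^{-1}$ is symmetric and positive semidefinite. Multiplying (2.3) on both sides by $(I-P)^{-1}$ gives $RDR\preceq R$.

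The matrix $B=R^{1/2}DR^{1/2}$ therefore satisfies $0\preceq B\preceq I$ on the range of $R$, and it vanishes on the kernel of $R$. Consequently $\det(I-DR)=\det(I-B)\in[0,1]$. By (2.1),

$$
\nabla\Psi=-\operatorname{diag}(x)(I-DR)(I-P).
$$

Since $\nabla\pi_\emptyset=P-I$, taking determinants completes the proof. □

## 3. Upper bounds and their analysis

The pairs formed by an exponent vector and a local minimizer make up a countable union of compact sets. The same holds for KKT points and stationary points. Hence the counts considered below are Borel functions of the exponents.

### 3.1. Random positive exponents

**Definition 1.** *A probability density $\rho$ on $(0,\infty)$ is single-peaked with height $M<\infty$ if the function $g(a)=a\rho(a)$ is nondecreasing on $(0,a^*]$ and nonincreasing on $[a^*,\infty)$ for some $a^*>0$, and $g(a^*)=\operatorname{ess\,sup}g=M$.*

This says that the logarithm of the random variable has a unimodal density of height $M$. For example, the uniform density on $(0,1]$ is single-peaked with height $1$.

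**Theorem 2.** *Let $h$ be a proper closed convex function with domain in $\mathcal H$. Let $\alpha_1,\dots,\alpha_k$ be independent, with single-peaked densities $\rho_i$ of heights $M_i$. Then the expected numbers of local minimizers and of stationary points of ELMP are at most*

$$
\prod_{i=1}^k(1+M_i\Lambda_i)\qquad\text{and}\qquad\prod_{i=1}^k(1+2M_i\Lambda_i),
$$

*respectively. In particular, these are upper bounds on $\mathbb EN$ and $\mathbb EK$ for every LMP whose other exponents are fixed and negative.*

*Proof.* Let $\rho(a)=\prod_i\rho_i(a_i)$. For $t>0$, Definition 1 gives

$$
\sigma_i(t):=\max_{l_i\le x\le u_i}x\rho_i(xt)=
\begin{cases}
u_i\rho_i(u_it), & t\le a_i^*/u_i,\\
M_i/t, & a_i^*/u_i\le t\le a_i^*/l_i,\\
l_i\rho_i(l_it), & t\ge a_i^*/l_i.
\end{cases}
$$

The three pieces have integrals $\mathbb P(\alpha_i\le a_i^*)$, $M_i\Lambda_i$ and $\mathbb P(\alpha_i\ge a_i^*)$. Therefore

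$$
\int_0^\infty\sigma_i(t)\,dt=1+M_i\Lambda_i .\tag{3.1}
$$

Set $\sigma_i(t)=0$ for $t\le0$.

We first count local minimizers. Let $W_0$ be the measurable set of all $w\in W$ at which either $P$ does not exist or (2.3) holds. By Lemma 2(i), the number of local minimizers is at most $\#(W_0\cap\Psi^{-1}(\alpha^+))$. By (2.2), Lemma 2(ii), Lemma 1 and (3.1), its expectation is at most

$$
\begin{aligned}
\int_{W_0}\rho(\Psi(w))\,|\det\nabla\Psi(w)|\,dw
&\le\int_W|\det\nabla\pi_\emptyset(w)|\prod_{i=1}^k\sigma_i(\lambda_i(w))\,dw\\
&\le\prod_{i=1}^k(1+M_i\Lambda_i).
\end{aligned}
$$

We next count stationary points. By (2.2), their expected number is $\int_W\rho(\Psi)|\det\nabla\Psi|\,dw$. Expanding the determinant of (2.1) by rows gives

$$
|\det\nabla\Psi|\le\sum_S|\det\nabla\pi_S|\prod_{i\in S}\lambda_i\prod_{i\notin S}x_i .
$$

For $i\in S$ we use $\lambda_i\rho_i(x_i\lambda_i)\le M_i/x_i$, together with $x_i\in[l_i,u_i]$. For $i\notin S$ we use $x_i\rho_i(x_i\lambda_i)\le\sigma_i(\lambda_i)$. Lemma 1 then bounds the expectation by

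$$
\sum_S\prod_{i\in S}\Big(\int_{l_i}^{u_i}\frac{M_i}{x}\,dx\Big)\prod_{i\notin S}(1+M_i\Lambda_i)=\prod_{i=1}^k(1+2M_i\Lambda_i).
$$

The statement about LMP follows from Theorem 1. □

The integral (3.1) is the Shtarkov integral [17] of a scale family of densities.

Theorem 2 also gives a smoothed bound. Start from an arbitrary LMP, and multiply each positive exponent by $e^{U_i}$, where the $U_i$ are independent and uniform on $[-\eta,\eta]$. Then

$$
\mathbb EN\le\prod_{i\in I^+}\Big(1+\frac{\Lambda_i}{2\eta}\Big).
$$

For rational data, $l_i$ and $u_i$ are optimal values of linear programs, so $\Lambda_i$ is polynomially bounded in the input length. The expectation is thus polynomial in the input length and $1/\eta$ whenever the number of positive exponents is fixed.

### 3.2. Uniform exponents of both signs

Fix $0<q\le1$. In the *uniform model*, $\alpha_1,\dots,\alpha_p$ are independent and uniform on $[1-1/q,\,1]$. Each exponent is positive with probability $q$. The value $q=1/2$ gives the interval $[-1,1]$ used in [1].

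When all exponents are positive, their common scale is irrelevant, and this saves one factor.

**Lemma 3.** *In the uniform model with $q=1$,*

$$
\mathbb EN\le\frac1p\sum_{j=1}^p\prod_{i\ne j}(1+\Lambda_i).
$$

*Proof.* By Theorem 1, the outcome $v$ of a local minimizer is a local minimizer of $F$ on $\mathcal Z$. Since $F$ is strictly concave, $v$ is a vertex. Moreover, $\alpha/v$ belongs to the cone

$$
C_v=\{\lambda>0\mid\lambda^T(z-v)\ge0\text{ for all }z\in\mathcal Z\}.
$$

Hence

$$
\mathbb EN\le\sum_v\Big(\prod_{i=1}^pv_i\Big)\operatorname{vol}\{\lambda\in C_v\mid v_i\lambda_i\le1,\ i=1,\dots,p\}.\tag{3.2}
$$

Divide the positive orthant according to the index $j$ that maximizes $l_j\lambda_j$. In the $j$th part, write $\lambda=\tau\theta$, where $\tau>0$, $\theta_j=1/l_j$ and $0<\theta_i\le1/l_i$ for $i\ne j$. Then

$$
d\lambda=l_j^{-1}\tau^{p-1}\,d\tau\prod_{i\ne j}d\theta_i .
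$$

Distinct cones $C_v$ meet within a hyperplane through the origin, so almost every $\theta$ belongs to exactly one of them. For this vertex $v$, put $\omega=\max_iv_i\theta_i$. Note that $\omega\ge v_j\theta_j\ge1$. Integration over $0<\tau\le1/\omega$ in (3.2) gives

$$
\frac{\prod_iv_i}{p\,l_j\,\omega^p}=\frac1p\,\frac{v_j\theta_j}{\omega}\prod_{i\ne j}\frac{v_i}\omega\le\frac1p\prod_{i\ne j}\min\{u_i,1/\theta_i\}.
$$

The result follows because $\int_0^{1/l_i}\min\{u_i,1/\theta\}\,d\theta=1+\Lambda_i$. □

**Theorem 3.** *In the uniform model, every LMP satisfies*

$$
\mathbb EN\le\prod_{i=1}^p(1+q\Lambda_i),\qquad\mathbb EK\le\prod_{i=1}^p(1+2q\Lambda_i).\tag{3.3}
$$

*If $\Lambda_i\le\Lambda$ for all $i$, then also*

$$
\mathbb EN\le\big(q+p(1-q)\big)(1+q\Lambda)^{p-1}.\tag{3.4}
$$

*Proof.* Condition on the set $I^+$ and on the values of the negative exponents. The positive exponents are then independent and uniform on $(0,1]$, so Theorem 2 applies with $M_i=1$. Summing over $I^+$ gives

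$$
\mathbb EN\le\sum_{I^+}q^{|I^+|}(1-q)^{p-|I^+|}\prod_{i\in I^+}(1+\Lambda_i)=\prod_{i=1}^p(1+q\Lambda_i).
$$

The bound on $\mathbb EK$ is obtained in the same way.

For (3.4), the terms with $|I^+|<p$ contribute at most

$$
(1+q\Lambda)^p-(q+q\Lambda)^p\le p(1-q)(1+q\Lambda)^{p-1}.
$$

By Lemma 3, the case $|I^+|=p$ contributes at most $q^p(1+\Lambda)^{p-1}\le q(1+q\Lambda)^{p-1}$. □

For example, take $q=1/2$ and four factors, each varying by a ratio of at most $10$. Then $\mathbb EN<22$ for every polytope in every dimension.

Since $N\ge1$, (3.3) also gives

$$
\mathbb P(N\ge2)\le\exp\Big(q\sum_{i=1}^p\Lambda_i\Big)-1 .
$$

Thus, when $\sum_i\Lambda_i$ is small, with high probability every local minimizer is global.

## 4. Extremal problems

We now analyze three explicit families. Each uses the following test.

**Lemma 4.** *Let $\mathcal Z=\operatorname{conv}V$ for a finite set $V$ of positive vectors, and let $v\in V$. Suppose that*

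$$
\sum_{i=1}^p\alpha_i\Big(\frac{\tilde v_i}{v_i}-1\Big)>0\qquad\text{for all }\tilde v\in V\setminus\{v\}.
$$

*Then $v$ is a strict local minimizer of $F$ on $\mathcal Z$, and hence is the outcome of a local minimizer of LMP.*

*Proof.* There is $\gamma>0$ with $\nabla F(v)^T(\tilde v-v)\ge\gamma\|\tilde v-v\|$ for all $\tilde v\in V$. By the triangle inequality, this extends to all $\tilde v\in\mathcal Z$. The claim follows from the differentiability of $F$ and the continuity of $z(\cdot)$. □

**Problem 1.** Given $\Lambda>0$, $a>0$ and an integer $\nu\ge2$, put

$$
r=e^{\Lambda/\nu},\qquad s=e^{\Lambda/\nu^2},\qquad\beta=a\,\frac{r-1}{s-1},
$$

and consider

$$
\begin{cases}\min & y_1^{\alpha}\,y_2^{-\beta},\\ \text{s.t.} & y\in\operatorname{conv}\{(r^j,s^j)\mid j=0,\dots,\nu\}.\end{cases}
$$

**Theorem 4.** *Fix single-peaked densities $\rho_1,\dots,\rho_k$ of heights $M_i$ and numbers $\Lambda_1,\dots,\Lambda_k>0$. Consider all instances of LMP in which the first $k$ factors have these logarithmic ranges and independent exponents with these densities, while the other factors have arbitrary fixed negative exponents. Over this class,*

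$$
\sup\mathbb EN=\prod_{i=1}^k(1+M_i\Lambda_i),\qquad\sup\mathbb EK=\prod_{i=1}^k(1+2M_i\Lambda_i).
$$

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, first let $k=1$, drop the index, and take Problem 1. Suppose that $a<\alpha<ar/s$.

The quotient $(r^d-1)/(s^d-1)$ is increasing in $d\ne0$. Indeed, it is the slope of the chord of the convex function $t\mapsto t^\nu$ between $1$ and $s^d$. Its values at $d=1$ and $d=-1$ are $\beta/a$ and $\beta s/(ar)$, and $\beta/\alpha$ lies strictly between them. Consequently

$$
\alpha(r^d-1)-\beta(s^d-1)>0\qquad\text{for every integer }d\ne0 .
$$

By Lemma 4, all $\nu+1$ vertices are strict local minimizers.

On each of the $\nu$ edges joining consecutive vertices, $F$ therefore attains its maximum at an interior point. There $\nabla F$ is orthogonal to the edge and has a negative second coordinate. The polygon lies below the line through this edge, so the point is a KKT point. Since $N,K\ge1$ for every $\alpha$, we obtain

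$$
\mathbb EN\ge1+\nu\,\mathbb P(a<\alpha<ar/s),\qquad\mathbb EK\ge1+2\nu\,\mathbb P(a<\alpha<ar/s).
$$

Let $a$ be a continuity point of $g(t)=t\rho(t)$. As $\nu\to\infty$, we have $\nu\ln(r/s)\to\Lambda$, and so

$$
\nu\,\mathbb P(a<\alpha<ar/s)=\nu\int_a^{ar/s}g(t)\,\frac{dt}t\longrightarrow g(a)\Lambda .
$$

The point $a$ can be chosen with $g(a)$ arbitrarily close to $M$. This proves the case $k=1$.

For general $k$, take the Cartesian product of $k$ such polygons and multiply the objectives. Then $F$ is separable, so a tuple of local minimizers is a local minimizer and a tuple of KKT points is a KKT point. By independence, the lower bounds multiply. □

Problem 1 uses a large negative exponent, which the uniform model does not provide. The next family avoids this. Its optimality test is the marginal condition of discrete resource allocation [18].

**Problem 2.** Given $\Lambda>0$ and an integer $\nu\ge1$, put $r=e^{\Lambda/\nu}$. For $\xi\in\{0,\dots,\nu\}^p$, let

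$$
v(\xi)=(r^{\nu-\xi_1},\dots,r^{\nu-\xi_p}),\qquad|\xi|=\xi_1+\dots+\xi_p .
$$

For $c\in\{1,\dots,p\nu\}$, consider

$$
\begin{cases}\min & \displaystyle\prod_{i=1}^py_i^{\alpha_i},\\ \text{s.t.} & y\in\mathcal Y_c=\operatorname{conv}\{v(\xi)\mid|\xi|\le c\}.\end{cases}
$$

Every factor takes its values in $[1,e^\Lambda]$.

**Theorem 5.** *In the uniform model, for every $p\ge1$ and $\Lambda>0$, the supremum over all instances with $p$ factors and $\Lambda_i\le\Lambda$ satisfies*

$$
\frac qp(1+q\Lambda)^{p-1}\le\frac{(1+q\Lambda)^p-1}{p\Lambda}\le\sup\mathbb EN\le\big(q+p(1-q)\big)(1+q\Lambda)^{p-1}.
$$

*In particular, $(\sup\mathbb EN)^{1/p}\to1+q\Lambda$ as $p\to\infty$.*

*Proof.* The last inequality is (3.4). The first follows from

$$
(1+q\Lambda)^p-1=q\Lambda\sum_{j=0}^{p-1}(1+q\Lambda)^j .
$$

For the middle inequality, let $N_c$ be the value of $N$ in Problem 2. We bound $\sum_c\mathbb EN_c$ from below.

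Call $\xi\ne0$ *admissible* if the number $a=\min\{\alpha_i\mid\xi_i>0\}$ is positive and $\alpha_i<ra$ whenever $\xi_i<\nu$. We claim that $v(\xi)$ is then a local minimizer on $\mathcal Y_{|\xi|}$. Choose $t\in(0,a)$ so close to $a$ that $\alpha_i<rt$ whenever $\xi_i<\nu$. Let $\tilde\xi\ne\xi$ satisfy $|\tilde\xi|\le|\xi|$, and put $\delta_i=\xi_i-\tilde\xi_i$.

If $\delta_i>0$, then $\xi_i>0$ and $\alpha_i>t$. Hence

$$
\alpha_i(r^{\delta_i}-1)>t(r-1)\delta_i .
$$

If $\delta_i<0$, then $\xi_i<\nu$ and $\alpha_i<rt$. Hence

$$
\alpha_i(r^{\delta_i}-1)>-rt(1-r^{\delta_i})\ge-rt\,|\delta_i|\,(1-1/r)=t(r-1)\delta_i .
$$

Summing over $i$ gives

$$
\sum_{i=1}^p\alpha_i\Big(\frac{v_i(\tilde\xi)}{v_i(\xi)}-1\Big)>t(r-1)\big(|\xi|-|\tilde\xi|\big)\ge0,
$$

and Lemma 4 proves the claim. Thus $\sum_cN_c$ is at least the number of admissible vectors.

Almost surely, $\alpha_i\notin\{\alpha_j,r\alpha_j\}$ for all $i\ne j$. Fix $j$ with $\alpha_j>0$, and count the admissible vectors for which the minimum $a$ is attained at $j$. The coordinate $\xi_j$ has $\nu$ possible values. For $i\ne j$ there are three cases:

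- if $\alpha_i<\alpha_j$, then $\xi_i=0$;
- if $\alpha_j<\alpha_i<r\alpha_j$, then $\xi_i$ may take any of its $\nu+1$ values;
- if $\alpha_i>r\alpha_j$, then $\xi_i=\nu$.

Given $\alpha_j=a\in(0,1/r)$, the middle case has probability $q(r-1)a$, independently for each $i$. Therefore

$$
\sum_{c=1}^{p\nu}\mathbb EN_c\ge p\nu\int_0^{1/r}q\big(1+\nu q(r-1)a\big)^{p-1}\,da=\frac{\big(1+q\nu(r-1)/r\big)^p-1}{r-1}.
$$

Some $c$ attains at least the average, so

$$
\sup\mathbb EN\ge\frac{\big(1+q\nu(r-1)/r\big)^p-1}{p\,\nu(r-1)} .
$$

Letting $\nu\to\infty$, we have $r\to1$ and $\nu(r-1)\to\Lambda$. This gives the middle inequality. □

The last family shows that the expectation cannot be replaced by a higher moment. This differs from the counts of Pareto optima in [10], where every fixed moment is polynomially bounded.

**Problem 3.** Let $\nu=2^d$ with $d\ge1$. By [19, Lemma 1], the convex hull of the points $(j,j^2)$ over $\nu+1$ consecutive integers $j$ is an affine image of a polytope with at most $2d+2$ facets. Hence there is an LMP with $p=2$, $m\le2d+2$ and

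$$
\mathcal Z=\operatorname{conv}\{(j^2,j)\mid j=\nu,\dots,2\nu\}.
$$

Here $\Lambda_1=\ln4$ and $\Lambda_2=\ln2$.

**Theorem 6.** *Let the two exponents in Problem 3 be independent and uniform on $[-1,1]$. Then $\mathbb EN<3$, while*

$$
\mathbb P(N>2^d)\ge\frac{2^{-d}}{50}\qquad\text{and}\qquad\mathbb EN^{1+\gamma}\ge\frac{2^{\gamma d}}{50}\quad\text{for every }\gamma>0 .
$$

*Proof.* By (3.3), $\mathbb EN\le(1+\ln2)(1+\frac12\ln2)<3$. Consider the event

$$
0<\alpha_1\le\frac25,\qquad|\alpha_2+2\alpha_1|<\frac{\alpha_1}{2\nu}.
$$

This region lies in $[-1,1]^2$ and has area $2/(25\nu)$. Its probability is therefore $1/(50\nu)$.

For distinct $j,\tilde j\in\{\nu,\dots,2\nu\}$, put $\theta=\tilde j/j$, so that $|\theta-1|\ge1/(2\nu)$. On the event above,

$$
\alpha_1(\theta^2-1)+\alpha_2(\theta-1)=\alpha_1(\theta-1)^2+(\alpha_2+2\alpha_1)(\theta-1)>0 .
$$

By Lemma 4, $N\ge\nu+1$ on this event. Both lower bounds follow. □

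Thus the tail bound $\mathbb P(N\ge t)\le\mathbb EN/t$ has the correct order in $t$ when instances are allowed to vary. Problem 3 also shows that, for particular exponents, $N$ can be exponential in $m$ although $p$ and the ranges are fixed.

## 5. Conclusions

We have bounded the expected number of local minimizers of LMP with random exponents in terms of the ranges of the factors, independently of the size of the polytope. When the positive exponents have independent single-peaked densities and the factors with negative exponents are arbitrary, the exact suprema for local minimizers and KKT points are $\prod(1+M_i\Lambda_i)$ and $\prod(1+2M_i\Lambda_i)$. For independent uniform exponents on $[-1,1]$ and $\Lambda_i\le\Lambda$, the supremum for local minimizers is $(1+\Lambda/2)^{p-1}$ within a factor $2p$, and no higher moment admits a bound independent of the polytope. The exact polynomial factor in the uniform model remains undetermined. The results count local solutions and do not by themselves bound the running time of any algorithm.
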